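# Learning to Relax and Interpolate: Setting All Local Solver Parameters with Polylogarithmically Many Solves

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative methods for a positive definite system $Ax=b$ can have as many parameters as unknowns. Successive over-relaxation (SOR) allows one relaxation factor per equation, and algebraic multigrid needs several interpolation weights per fine point. End-to-end guarantees for learning to relax have so far covered one scalar, tuned over a long sequence of instances. Can all of these parameters be set near-optimally for roughly the cost of running the tuned solver? We show that they can. For every positive definite matrix, we find $n$ relaxation factors for symmetric SOR whose convergence time is within a factor $1+\gamma$ of the best possible. The cost is that of polylogarithmically many solves with the optimally tuned method. The same algorithm finds interpolation weights, on any prescribed sparse pattern, that are within a factor $2+\gamma$ of optimal for the two-grid method with fine-point smoothing. It is a damped form of the bootstrap heuristic from multigrid: generate test vectors, fit each parameter separately, and average. On diagonally shifted sequences it nearly matches the conjugate gradient bound of the instance-optimal choice of all $n$ factors, with an additive cost independent of the sequence length.

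## 1 Introduction

The speed of an iterative linear solver depends on its parameters, and computing the best ones is usually harder than solving the system. Khodak et al. (2024) proposed learning them from a sequence of instances. They showed that a bandit algorithm can tune the relaxation factor $\omega$ of SOR with sublinear regret. They identified as the eventual goal the tuning of many parameters of preconditioned conjugate gradient (CG).

Many parameters arise naturally. When the coefficients of a differential equation vary in space, so does the appropriate amount of over-relaxation (Axelsson, 1972; Ehrlich, 1981). Algebraic multigrid (AMG) depends on millions of interpolation weights, which are set by heuristics, by fitting test vectors (Brandt et al., 2011), or by neural networks (Greenfeld et al., 2019; Luz et al., 2020). To our knowledge, none of these methods is known to approach the best parameters on a general matrix.

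Bandit feedback cannot scale to this setting: as we show, learning $n$ relaxation factors from iteration counts takes nearly $n$ solves. However, a solve also produces a vector, which carries information about every parameter at once. We ask how many such vectors are needed, and prove that polylogarithmically many suffice.

### 1.1 Core contributions

We measure a method with convergence factor $\rho$ by its *convergence time* $K=1/(1-\rho)$. The method takes about $K\log\frac1\varepsilon$ iterations on its own, and $O(\sqrt K\log\frac1\varepsilon)$ as a CG preconditioner.

Our first setting is symmetric SOR (SSOR) with a separate factor for every unknown. Let $K^*$ be the best convergence time over all $\omega\in(0,2)^n$. We attain $(1+\gamma)K^*$ using
$$\mathrm{nnz}(A)\,\sqrt{K^*}\cdot\mathrm{poly}\big(\log n,\ \log\kappa(A),\ 1/\gamma\big)$$
operations (Theorem 2.2), where $\mathrm{nnz}$ counts nonzeros and $\kappa$ is the condition number. This holds for a single instance, and positive definiteness is the only assumption on the matrix. The resulting condition number is within $O(\log n)$ of the best in the family (Theorem 2.3). Across related instances, the tuning cost can be shared (Theorem 2.4).

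Our second setting is AMG interpolation. Given the coarse points and a sparsity pattern, we approach the best two-grid convergence time within a factor $2+\gamma$ when smoothing is done on the fine points. The cost is again that of polylogarithmically many optimally tuned solves (Theorem 3.1).

**Remark 1.1.** Unlike a bandit learner, our algorithm reads the matrix and runs solves of its own. All of this work is charged in our bounds.

### 1.2 Technical and theoretical contributions

1. We isolate a structure shared by both problems. The cost is the top eigenvalue of a sum of low-rank terms, each convex in its own parameter. Any such cost can be minimized with a number of solves polylogarithmic in the number of parameters (Theorem 2.1).
2. A parameter that fits the current test vectors may be arbitrarily bad on other vectors. We handle this by damping any fit that is large relative to *that parameter's own history*. A determinant argument shows that every parameter is damped in only a small fraction of the rounds.
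3. We show that optimizing the convergence time of SSOR also optimizes its condition number, up to a logarithmic factor.

### 1.3 Related work and comparisons

Appendix A compares our results with learned solvers, classical adaptive methods, and fast algorithms for optimal preconditioning, of which the closest is that of Jambulapati et al. (2023). It also credits the techniques that we borrow.

## 2 Learning a relaxation parameter for every unknown

We first write the cost of SSOR as a sum of local terms, then give an algorithm for every cost of that form. We finish with CG and with sequences of instances.

### 2.1 Setup

Let $A=D+L+L^T\in\mathbb R^{n\times n}$ be positive definite, with $n\ge2$, $D$ diagonal and $L$ strictly lower triangular. Errors are measured in the energy norm $\|x\|_A=\sqrt{x^TAx}$. We count exact arithmetic operations, including square roots and Gaussian samples.

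For $\omega\in(0,2)^n$ let $B=D\,\mathrm{diag}(\omega)^{-1}+L$. One SSOR iteration is
$$x\gets x+B^{-1}(b-Ax),\qquad x\gets x+B^{-T}(b-Ax).$$
Its convergence factor is invariant under diagonal scaling of $A$, so our algorithms first rescale to $D=I$. They are given a number $\lambda\in(0,1]$ such that the rescaled matrix satisfies $\lambda I\preceq A\preceq nI$; the upper bound is automatic. For an accuracy $\gamma\in(0,1]$ and a failure probability $\delta\in(0,1)$ we write
$$\ell=\log\frac{2n}{\lambda\gamma\delta}.$$
The number $\lambda$ enters our bounds only through $\ell$, so a crude estimate is enough.

### 2.2 Establishing a local, convex cost

Let $V=D/2+L$, with columns $v_i$, so that $A=V+V^T$. We use the parameters $y_i=D_{ii}(2/\omega_i-1)\in(0,\infty)$ and put $Y=\mathrm{diag}(y)$. The following is classical.

**Lemma 2.1.** *The SSOR iteration matrix is $I-M(y)^{-1}A$, where*
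$$M(y)=\sum_{i=1}^n\frac{(y_ie_i/2+v_i)(y_ie_i/2+v_i)^T}{y_i}=\frac A2+\frac Y4+VY^{-1}V^T\succeq A.\tag{1}$$
*Its spectral radius and energy norm both equal $1-1/K(y)$, where $K(y)=\lambda_{\max}(A^{-1}M(y))$.*

The worst-case number of iterations needed for relative error $\varepsilon$ therefore lies between $(K-1)\ln\frac1\varepsilon$ and $\lceil K\ln\frac1\varepsilon\rceil$. The extra parameters can reduce this polynomially, but iteration counts reveal too little to find them quickly.

**Proposition 2.1.** *For infinitely many $n$:*

1. *There is a matrix with $\inf_yK(y)=O(n)$ on which every scalar $\omega$ has $K=\Omega(n^{3/2})$.*
2. *Suppose a learner's only information about $A$ is $T$ iteration counts in $\{1,\dots,k\}$. To find $y$ with $K(y)\le2\inf K$ with probability $1/2$ for every $A$, it needs $T=\Omega(n/\log k)$.*

We will use only the following properties of (1).

**Definition 2.1.** A *local family of dimension $s\le n$* is a sum $M(\theta)=\sum_{i=1}^mM_i(\theta_i)$, with $1\le m\le n$ and $M_i(\theta_i)=U_iQ_i(\theta_i)U_i^T$, such that:

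1. $U_i$ has at most $s$ columns, which are orthonormal.
2. $\theta_i$ ranges over a convex set, on which $Q_i$ is positive semidefinite and convex in the semidefinite order. Moreover $1\le\inf\operatorname{tr}Q_i\le n$.
3. For any $C\succ0$ we can compute a minimizer of $\operatorname{tr}(CQ_i(\theta_i))$.

Its cost is $K(\theta)=\lambda_{\max}(A^{-1}M(\theta))$, and $K^*=\inf_\theta K(\theta)$.

With $D=I$, the sum (1) is a local family of dimension 2. Its $i$th term acts on $\operatorname{span}\{e_i,v_i\}$ and is convex in $y_i$. The trace of that term is always at least 1, and is at most $n$ at $y_i=1$.

### 2.3 Performing as well as the best parameter vector

Algorithm 1 keeps, for each parameter, a small matrix $S_i$ that accumulates its past fits. It uses inverse iteration to find test vectors on which those fits do badly. It then refits every parameter independently.

> **Algorithm 1: Damped bootstrap.** The constants $\varphi,\eta,p,r,R$ are set in Appendix B.1.
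>
> Set $S_i\gets\varphi I$ for all $i$. For $\tau=1,\dots,R$:
>
> 1. Let $S=\varphi I+\sum_iU_iS_iU_i^T$.
> 2. *Test.* Draw independent $\xi_1,\dots,\xi_r\sim\mathcal N(0,S)$ and compute $x_j=(A^{-1}S)^{p/2-1}A^{-1}\xi_j$.
> 3. *Fit.* For each $i$, let $\theta_{i\tau}$ minimize $\sum_jx_j^TM_i(\theta_i)x_j$.
> 4. *Damp.* For each $i$, set $\alpha_{i\tau}=\min\{1,\ \eta/\operatorname{tr}(S_i^{-1}Q_i(\theta_{i\tau}))\}$ and $S_i\gets S_i+\alpha_{i\tau}Q_i(\theta_{i\tau})$.
>
> Return $\hat\theta_i=\sum_\tau\alpha_{i\tau}\theta_{i\tau}\big/\sum_\tau\alpha_{i\tau}$.

Each $\xi_j$ is sampled as a sum of independent Gaussians, one per term of $S$. For SSOR the fit has the closed form
$$y_i=2\Big(\sum\nolimits_j(v_i^Tx_j)^2\Big/\sum\nolimits_j(e_i^Tx_j)^2\Big)^{1/2}.$$

**Theorem 2.1.** *For any local family of dimension $s$, with probability at least $1-\delta$, Algorithm 1 returns $\hat\theta$ with*
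$$K(\hat\theta)\le(1+\gamma)K^*.$$
*It uses $O(s\ell^2/\gamma^3)$ rounds and $O(s(s+\ell)\ell^3/\gamma^6)$ solves with $A$. Each solve may have relative error $\zeta$, where $\log\frac1\zeta=O(\ell^2/\gamma)$.*

The proof (Appendix B) has two parts. Damping keeps each update small relative to $S$, so a Schatten norm of $A^{-1/2}SA^{-1/2}$ grows by little more than $K^*$ per round. On the other hand, each damped round multiplies $\det S_i$ by at least $1+\eta$, so each parameter is rarely damped. Every $\hat\theta_i$ is thus an average with total weight close to $R$.

Theorem 2.1 calls a solver for $A$, and we do not yet have a good one. We obtain it by tuning a sequence of shifted matrices $A_\sigma=(A+\sigma I)/(1+\sigma)$.

> **Algorithm 2: Tuning by continuation.**
>
> Let $\sigma$ run through $n,n/2,n/4,\dots$ up to the first value that is at most $\lambda$, and then through $0$. For each $\sigma$, run Algorithm 1 on $A_\sigma$, with accuracy $1$ if $\sigma>0$ and accuracy $\gamma$ if $\sigma=0$. Do its solves by CG, preconditioned with the method tuned at the previous stage. The first stage needs no preconditioner.

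**Theorem 2.2.** *For every positive definite $A$, with probability at least $1-\delta$, Algorithm 2 finds $n$ SSOR relaxation factors with $K(\hat y)\le(1+\gamma)K^*$ using*
$$O\big(\mathrm{nnz}(A)\,\sqrt{K^*}\,(\ell/\gamma)^7\big)$$
*operations.*

The algorithm does not need to know $K^*$, and it never solves an ill-conditioned system with untuned parameters.

### 2.4 Tuning preconditioned conjugate gradient

As a CG preconditioner, $M(y)$ has condition number $\kappa(y)=K(y)/\lambda_{\min}(A^{-1}M(y))\le K(y)$. The two quantities can be far apart. For example, if $y$ is scaled up then $K\to\infty$, while $M(y)$ approaches a multiple of the diagonal preconditioner $Y$. Their optimal values are nevertheless close.

**Theorem 2.3.** *Let $\kappa^*=\inf_y\kappa(y)$. Then*
$$\kappa^*\le K^*\le(2+3\lceil\log_2n\rceil)\,\kappa^*.$$
*Hence, taking $\gamma=1$, with probability at least $1-\delta$ we can solve $Ax=b$ to relative error $\varepsilon$ in $O\big(\mathrm{nnz}(A)\sqrt{\kappa^*\log n}\,(\ell^7+\log\frac1\varepsilon)\big)$ operations, tuning included.*

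By the limit above, $\kappa^*$ is at most the condition number of the best diagonal preconditioner. It can be of the order of the square root of that number, as it is for the one-dimensional Laplacian.

### 2.5 Sequences and diagonal shifts

Now consider instances $(A_t,b_t)$ for $t=1,\dots,T$, with triangular parts $V_t$ and optimal convergence times $K_t^*$. Our comparator chooses all $n$ factors optimally for each instance at no charge. Its standard CG iteration bound is
$$\mathrm{OPT}_t=1+\tfrac12\sqrt{K_t^*}\,\ln\tfrac2\varepsilon .$$
Call instances $t$ and $t'$ *close* if $\|V_t-V_{t'}\|_2\le\gamma\min\{\lambda_{\min}(A_t),\lambda_{\min}(A_{t'})\}$.

**Theorem 2.4.** *Suppose the instances are assigned on arrival to at most $J$ groups of pairwise close instances. Run Algorithm 2 on the first member of each group and reuse its $Y$ for the others. With probability at least $1-J\delta$, the total cost of tuning and solving, in units of CG iterations, is at most*
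$$(1+O(\gamma))\sum_{t=1}^T\mathrm{OPT}_t+O\Big(J\,(\ell/\gamma)^7\max_t\sqrt{K_t^*}\Big).$$
*Here $\lambda$ is a common lower bound for the rescaled matrices. If $A_t=A+c_tI$ with $c_t\in[0,c_{\max}]$ and $A\succeq\lambda_0I\succ0$, one can take $J=O(1+\gamma^{-1}\log(1+c_{\max}/\lambda_0))$.*

For diagonal shifts and fixed $\gamma$, the second term does not depend on $T$. An arbitrary sequence can be handled with $J=T$, which gives a polylogarithmic competitive ratio.

## 3 Learning multigrid interpolation

We now apply the same algorithm to the interpolation weights of AMG, again with $D=I$. Split the unknowns into nonempty sets of fine points $\mathcal F$ and coarse points $\mathcal C$. Each $i\in\mathcal F$ may interpolate from a given set $\mathcal C_i\subseteq\mathcal C$ with $|\mathcal C_i|<s$. The parameters are the entries of $W\in\mathbb R^{\mathcal F\times\mathcal C}$ on this pattern. Put
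$$P=\begin{bmatrix}W\\ I\end{bmatrix},\qquad Z=\begin{bmatrix}I&-W\end{bmatrix}.$$

Fix $a\ge\|A\|_2$, for example the largest absolute row sum. A *two-grid cycle* performs the Jacobi step $x\gets x+\Pi(b-Ax)/a$, then the correction $x\gets x+P(P^TAP)^{-1}P^T(b-Ax)$, then the Jacobi step again. Here $\Pi$ is either the coordinate projection onto $\mathcal F$ (*fine-point smoothing*) or the identity (*full smoothing*). Let $K_{\rm TG}(W)$ be the convergence time of this cycle.

### 3.1 Locality of the two-grid cost

The matrix
$$M(W)=Z^TZ=\sum_{i\in\mathcal F}z_iz_i^T,\qquad z_i=e_i-\sum_{k\in\mathcal C_i}W_{ik}e_k,$$
is a local family of dimension $s$. Indeed $z_iz_i^T$ is convex in row $i$ of $W$, and its minimal trace is 1. The local fit is a least-squares regression of coordinate $i$ of the test vectors on their coordinates in $\mathcal C_i$. The cost $K(W)$ is the weak approximation constant of AMG theory (Falgout & Vassilevski, 2004).

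**Lemma 3.1.** *Let $\mu(W)=1$ for fine-point smoothing and $\mu(W)=\|P\|_2^2$ for full smoothing. Then*
$$\frac{aK(W)}{2\mu(W)}\le K_{\rm TG}(W)\le aK(W).$$

### 3.2 Performing as well as the best sparse interpolation

**Theorem 3.1.** *Let $K_{\rm TG}^*=\inf_W\mu(W)K_{\rm TG}(W)$, over all weights on the given pattern. With probability at least $1-\delta$, Algorithm 2 returns weights on that pattern with*
$$K_{\rm TG}(\hat W)\le2(1+\gamma)K_{\rm TG}^*.$$
*It uses $O(s^2(\ell/\gamma)^7\sqrt{K_{\rm TG}^*})$ two-grid cycles, plus $O(ns^2)$ operations per cycle. The cycles involve $O(\ell)$ different pairs $(A_\sigma,W)$, all with the given pattern.*

With fine-point smoothing, the comparator is the true optimum. With full smoothing, we are within a constant factor of every interpolation operator of bounded norm. No sign condition on $A$ and no knowledge of its near-kernel is needed.

## 4 Conclusion and limitations

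We have shown that all the relaxation factors of SSOR, and all the interpolation weights of a two-grid method, can be set near-optimally at a polylogarithmic multiple of the optimally tuned solve time. Both results follow from one algorithm, which applies to any cost that is a sum of local convex terms.

The powers of $\ell$ and $1/\gamma$ are large, we assume exact arithmetic, and we make no claim of practical speed. Our CG guarantees concern condition numbers, so they do not credit a comparator for clustering eigenvalues. The multigrid result counts cycles with exact coarse solves and does not compete with the best multilevel hierarchy. Finally, the ordering, coarse points and sparsity pattern are inputs; learning these discrete choices remains open.

## A Related work and comparisons

**Learned solvers.** For one relaxation factor, Khodak et al. (2024) obtain $T^{2/3}$ regret against the best fixed value, and $T^{3/4}$ regret against the instance-optimal value under diagonal shifts. Later systems use bandits to select solver configurations (Khodak et al., 2025; He et al., 2026). Setting $\gamma=T^{-1/9}$ in Theorem 2.4 gives regret $\tilde O(T^{8/9})$ under shifts. This rate in $T$ is worse and uses richer feedback, but the comparator has $n$ parameters per instance. Neural methods for interpolation (Greenfeld et al., 2019; Luz et al., 2020) also aim at two-grid convergence on a fixed pattern, without approximation guarantees.

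**Classical adaptive methods.** For scalar $\omega$, identity (1) and the rule of fitting $\omega$ to a slow eigenvector go back to Habetler & Wachspress (1961) and Evans & Forrington (1963). Fitting interpolation to test vectors by least squares is the idea of bootstrap AMG (Brandt et al., 2011). The optimal interpolation without a sparsity constraint is given by eigenvectors and is generally dense (Brannick et al., 2018). Our additions to the bootstrap are the distribution of the test vectors, the damped averaging, and the guarantee.

**Optimal preconditioning.** Optimal diagonal scaling can be computed by semidefinite programming (Qu et al., 2022), and scaling by a group is geodesically convex (Doğan et al., 2025). Jambulapati et al. (2023) find a near-optimal diagonal preconditioner with $\tilde O(\kappa^{3/2})$ matrix-vector products, where $\kappa$ is the optimal condition number. For nonnegative combinations of given matrices their bound is $\tilde O(\kappa^2)$, and they ask whether a square-root dependence is possible. Our families are not of that form, because the parameters change the directions of the rank-one terms. Our continuation in $\sigma$ follows their use of homotopy.

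**Techniques.** Limiting a best response to avoid dependence on its size is an idea from fractional packing (Garg & Könemann, 2007). Controlling a trace potential under small multiplicative updates comes from packing semidefinite programs (Allen-Zhu et al., 2016; Jambulapati et al., 2020). Those solvers maximize a total weight, whereas we need *every* term to receive nearly full weight. We ensure this with a determinant argument familiar from online learning (Hazan et al., 2007). Triangular truncation was used to analyze SOR by Oswald (1994).

## B Proofs for local families

### B.1 Preliminaries

We use two published results.

- For positive semidefinite $F,G$ and $p\ge1$, $\operatorname{tr}[(FGF)^p]\le\operatorname{tr}(F^pG^pF^p)$ (Lieb & Thirring, 1976).
- For $r\ge s$, the singular values of an $r\times s$ standard Gaussian matrix lie within $\sqrt s+t$ of $\sqrt r$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001).

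Let $\beta=\gamma/16$, and let $p$ be the least even integer with $p\ge\beta^{-1}\ln n$. Put $\eta=\beta/p$ and $\varphi=\lambda/(2n^2)$. Let $R$ be the least positive integer with
$$R\ge\frac{2s\ln\Gamma}{\eta\beta},\qquad\text{where }\Gamma=\frac{8Rn^5}{\lambda^2}.$$
Finally, set
$$r=\Big\lceil4\beta^{-2}\big(\sqrt s+\sqrt{2\ln(4nR/\delta)}\big)^2\Big\rceil,\qquad\zeta=\frac{\beta\,\Gamma^{-p/2}}{2p\sqrt{2nR/\delta}}.$$
Then $p=O(\ell/\gamma)$, $R=O(s\ell^2/\gamma^3)$, $r=O((s+\ell)/\gamma^2)$ and $\log\frac1\zeta=O(\ell^2/\gamma)$. Algorithm 1 makes $Rrp/2$ solves, which gives the counts in Theorem 2.1.

We also have
$$1/n\le K^*\le n^2/\lambda.\tag{2}$$
The lower bound follows by taking traces in $M(\theta)\preceq K(\theta)A$. The upper bound follows from $K(\theta)\le\operatorname{tr}M(\theta)/\lambda$.

In each round write
$$X=A^{-1/2}SA^{-1/2},\qquad\Xi=A^{-1/2}X^{p-1}A^{-1/2},\qquad\Phi(X)=(\operatorname{tr}X^p)^{1/p}.$$

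**Lemma B.1.** *Suppose $\kappa(X)\le\Gamma$ at the start of a round. Conditionally on the past, with probability at least $1-\delta/R$ the computed test vectors satisfy, for all $i$ and all $\theta_i$,*
$$(1-\beta)^2\operatorname{tr}(\Xi M_i(\theta_i))\le\frac1r\sum_jx_j^TM_i(\theta_i)x_j\le(1+\beta)^2\operatorname{tr}(\Xi M_i(\theta_i)).\tag{3}$$

*Proof.* Each $M_i(\theta_i)$ is a sum of matrices $uu^T$ with $u\in\operatorname{range}U_i$. It therefore suffices to show, for all such $u$, that the root mean square of $u^Tx_1,\dots,u^Tx_r$ lies in $(1\pm\beta)\sqrt{u^T\Xi u}$. This also makes the local sample covariances positive definite, so the fits exist.

With exact solves, the $x_j$ are independent $\mathcal N(0,\Xi)$ vectors. Whiten the vectors $U_i^Tx_j$, apply the Gaussian bound, and take a union bound over $i$. This gives the claim with $\beta/2$ in place of $\beta$, except with probability $\delta/(2R)$.

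Now allow inexact solves. Write $A^{-1/2}\xi_j=X^{1/2}h_j$, where $h_j$ is standard Gaussian. In the coordinates $A^{1/2}x$, the first solve approximates $X^{1/2}h_j$ and each later solve approximates a multiplication by $X$, all with relative error $\zeta$. By induction, the error after $k$ solves is at most $((1+\zeta)^k-1)\|X\|_2^{k-1/2}\|h_j\|_2$.

For $k=p/2$ the first factor is at most $p\zeta$. Since $u^T\Xi u\ge\lambda_{\min}(X)^{p-1}\|A^{-1/2}u\|_2^2$, the value $u^Tx_j$ changes by at most
$$p\zeta\,\Gamma^{p/2}\|h_j\|_2\sqrt{u^T\Xi u}.$$
By Markov's inequality, $\frac1r\sum_j\|h_j\|_2^2\le2nR/\delta$ except with probability $\delta/(2R)$. The root mean square then changes by at most $\frac\beta2\sqrt{u^T\Xi u}$. ∎

**Lemma B.2.** *If $X\succ0$ and $0\preceq\Delta\preceq\eta X$, then*
$$\Phi(X+\Delta)\le\Phi(X)+e^\beta\,\frac{\operatorname{tr}(X^{p-1}\Delta)}{\Phi(X)^{p-1}}.$$

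*Proof.* Let $H=X^{-1/2}\Delta X^{-1/2}$, so that $0\preceq H\preceq\eta I$. Then
$$(I+H)^p\preceq I+p(1+\eta)^{p-1}H\preceq I+pe^\beta H.$$
The Lieb–Thirring inequality gives
$$\operatorname{tr}[(X+\Delta)^p]\le\operatorname{tr}\big(X^p(I+H)^p\big)\le\operatorname{tr}X^p+pe^\beta\operatorname{tr}(X^{p-1}\Delta).$$
The result follows from concavity of $t\mapsto t^{1/p}$. ∎

### B.2 Proof of Theorem 2.1

*Growth of the potential.* Consider a round $\tau$ in which (3) holds. It adds to $X$ the matrix
$$\Delta=A^{-1/2}\Big(\sum_i\alpha_{i\tau}M_i(\theta_{i\tau})\Big)A^{-1/2}.$$
Damping ensures $\alpha_{i\tau}Q_i(\theta_{i\tau})\preceq\eta S_i$ for every $i$, so $0\preceq\Delta\preceq\eta X$.

Fix any $\theta$. We use $\alpha_{i\tau}\le1$, the optimality of each fit, (3), and $(\frac{1+\beta}{1-\beta})^2\le e^{5\beta}$ to get
$$\operatorname{tr}(X^{p-1}\Delta)\le\sum_i\operatorname{tr}(\Xi M_i(\theta_{i\tau}))\le e^{5\beta}\operatorname{tr}(\Xi M(\theta))\le e^{5\beta}K(\theta)\operatorname{tr}X^{p-1}.$$
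Hölder's inequality gives $\operatorname{tr}X^{p-1}\le n^{1/p}\Phi(X)^{p-1}\le e^\beta\Phi(X)^{p-1}$. Take the infimum over $\theta$ and apply Lemma B.2. The round increases $\Phi$ by at most $e^{7\beta}K^*$.

Initially $\|X\|_2\le(m+1)\varphi/\lambda\le1/n\le K^*$, so $\Phi(X)\le e^\beta K^*$. As long as (3) has held in all earlier rounds, (2) therefore gives
$$\|X\|_2\le\Phi(X)\le(R+1)e^{7\beta}K^*\le4Rn^2/\lambda.\tag{4}$$
Also $X\succeq(\varphi/n)I$, so $\kappa(X)\le\Gamma$ and Lemma B.1 applies to the next round. Hence, with probability at least $1-\delta$, (3) holds in every round and (4) holds at the end. We assume this from now on.

*Few rounds are damped.* Fix $i$. If $\alpha_{i\tau}<1$, the update multiplies $\det S_i$ by
$$\det\big(I+\alpha_{i\tau}S_i^{-1/2}Q_i(\theta_{i\tau})S_i^{-1/2}\big)\ge1+\alpha_{i\tau}\operatorname{tr}(S_i^{-1}Q_i(\theta_{i\tau}))=1+\eta.$$
No round decreases the determinant. The matrix $S_i$ starts at $\varphi I$, and by (4) it ends with $\|S_i\|_2\le\|S\|_2\le n\|X\|_2\le\Gamma\varphi$. The number of rounds in which $i$ is damped is thus at most
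$$\frac{s\ln\Gamma}{\ln(1+\eta)}\le\frac{2s\ln\Gamma}\eta\le\beta R.$$
It follows that $\sum_\tau\alpha_{i\tau}\ge(1-\beta)R$ for every $i$.

*Averaging.* By convexity, the final matrices satisfy $Q_i(\hat\theta_i)\preceq S_i/((1-\beta)R)$. Summing over $i$ gives $M(\hat\theta)\preceq S/((1-\beta)R)$. Since $R\ge1/\beta$,
$$K(\hat\theta)\le\frac{(R+1)e^{7\beta}}{(1-\beta)R}K^*\le e^{10\beta}K^*\le(1+\gamma)K^*.\qquad∎$$

### B.3 Cost of continuation

**Lemma B.3.** *Suppose that for every $\sigma>0$, any parameters whose cost on $A_\sigma$ is at most twice the optimum give a preconditioner for $A_\sigma$ with condition number at most $\kappa_0$. Then, with probability at least $1-\delta$, Algorithm 2 returns $\hat\theta$ with $K(\hat\theta)\le(1+\gamma)K^*$ after $O(s^2(\ell/\gamma)^7\sqrt{\kappa_0})$ CG iterations.*

*Proof.* Every $A_\sigma$ has unit diagonal and satisfies $A_\sigma\succeq\lambda I$. There are $O(\ell)$ stages. Divide $\delta$ equally among them, which changes $\ell$ by a constant factor, and suppose all stages succeed.

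The first matrix has condition number at most 2. For consecutive shifts $\sigma>\sigma'$ we have
$$A+\sigma'I\preceq A+\sigma I\preceq2(A+\sigma'I),$$
where the last stage uses $\sigma\le\lambda$. Every solve therefore has preconditioned condition number at most $2\kappa_0$.

Stop CG when the relative Euclidean residual is at most $\zeta\sqrt{\lambda/n}$. This certifies relative energy error $\zeta$, and it happens within $O(\sqrt{\kappa_0}\,\ell^2/\gamma)$ iterations. Multiply by the number of solves in Theorem 2.1 and by the number of stages. ∎

## C Relaxation proofs

### C.1 Proof of Lemma 2.1

We have $B=Y/2+V$ and $B+B^T-A=Y$. Hence
$$(I-B^{-T}A)(I-B^{-1}A)=I-B^{-T}YB^{-1}A,$$
so $M(y)=BY^{-1}B^T$. Expanding gives both expressions in (1), as well as
$$M(y)-A=(Y/2-V)Y^{-1}(Y/2-V)^T\succeq0.\tag{5}$$
The iteration matrix is self-adjoint in the energy inner product. Its eigenvalues are nonnegative, and the largest is $1-1/K(y)$. ∎

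### C.2 Proof of Proposition 2.1

Let $N\ge4$ be even. Let $A^{(0)}$ be the $N\times N$ tridiagonal matrix with stencil $(-\frac12,1,-\frac12)$. Let $A^{(1)}$ be the direct sum of $N/2$ blocks of size $2\times2$, each with unit diagonal and off-diagonal entries $-(1-1/N)$. Write $y_{\min}$ for the smallest entry of $y\in(0,\infty)^N$.

For $A^{(0)}$ we have $\lambda_{\min}=\Theta(N^{-2})$. With $x_{N+1}=0$,
$$\|V^Tx\|_2^2=\tfrac14\sum_{i=1}^N(x_i-x_{i+1})^2\le\tfrac12x^TA^{(0)}x.$$
By (1), the choice $y_i=1/N$ has $K=O(N)$. Also $M(y)\succeq Y/4$, so every $y$ has $K=\Omega(N^2y_{\min})$.

For $A^{(1)}$ we have $\lambda_{\min}=1/N$, so $y_i=1$ has $K=O(N)$. Given any $y$, let $x$ equal $(1,1)$ on the block containing $y_{\min}$ and zero elsewhere. Then $x^TA^{(1)}x=2/N$, and both entries of $V^Tx$ on that block have magnitude at least $1/4$. Thus $K(y)\ge N/(32y_{\min})$.

Consequently every $y$ has $K=\Omega(N^{3/2})$ on at least one of the two matrices. Their direct sum proves the first claim.

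For the second, fix $N$ to be a large constant. Draw $A$ uniformly from the $2^{n/N}$ direct sums of $n/N$ matrices of these two types. A vector with $K(y)\le2K^*=O(N)$ determines the type of every summand. Once its random bits are fixed, the learner has at most $k^T$ possible outputs. Its success probability is therefore at most $k^T2^{-n/N}$. ∎

### C.3 Proof of Theorem 2.2

Fix $y$ and $\sigma\ge0$, and replace $(A,V,Y)$ by $(A+\sigma I,\ V+\sigma I/2,\ Y+\sigma I)$. This leaves $Y/2-V$ unchanged and decreases $Y^{-1}$. By (5), the new preconditioner $M'$ satisfies
$$M'-(A+\sigma I)\preceq M(y)-A\preceq(K(y)-1)(A+\sigma I).$$
So the optimal cost on $A_\sigma$ is at most $K^*$, and Lemma B.3 applies with $s=2$ and $\kappa_0=2K^*$. A CG iteration, a multiplication by $S$, and the sampling and fitting work for one test vector each take $O(\mathrm{nnz}(A))$ operations. ∎

### C.4 Proof of Theorem 2.3

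The inequality $\kappa^*\le K^*$ follows from $M(y)\succeq A$. For the other, fix $y$ and let $\nu=\lambda_{\min}(A^{-1}M(y))$, so that $K(y)=\nu\kappa(y)$. If $\nu\le2$ then $K^*\le2\kappa(y)$. Assume $\nu>2$.

Column $i$ of $G=BY^{-1/2}$ is the sum of $\sqrt{y_i}\,e_i/2$ and $v_i/\sqrt{y_i}$. Put the summand with the larger $i$th entry in column $i$ of $G_1$, and the other in column $i$ of $G_2$. Both matrices are lower triangular, $G=G_1+G_2$, and $M(y)=GG^T$. By (5), $M(y)-A=(G_1-G_2)(G_1-G_2)^T$.

The matrix $E=G^{-1}(G_1-G_2)$ is lower triangular with nonnegative diagonal, and
$$EE^T=I-H,\qquad0\preceq H=G^{-1}AG^{-T}\preceq I/\nu.$$
Its singular values lie in $[\sqrt{1-1/\nu},1]$. So do its diagonal entries, because they are its eigenvalues. In particular $\|E^{-1}\|_2\le\sqrt2$.

Now $E=E^{-T}-HE^{-T}$, and $E^{-T}$ is upper triangular. So $E$ and $-HE^{-T}$ have the same strictly lower triangular part. Taking that part increases the spectral norm by a factor of at most $\lceil\log_2n\rceil$. To see this, bisect the indices recursively; each level contributes a direct sum of submatrices. Therefore
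$$\|I-E\|_2\le2h,\qquad\text{where }h=\frac{1+\sqrt2\lceil\log_2n\rceil}{2\nu}.$$
It follows that $\|G^{-1}G_1\|_2=\frac12\|I+E\|_2\le1$ and $\|G^{-1}G_2\|_2=\frac12\|I-E\|_2\le h$.

Let $G'=\sqrt h\,G_1+G_2/\sqrt h$. This is the factor of $M(y')$, where $y_i'=hy_i$ if $\sqrt{y_i}\,e_i/2$ was put in $G_1$, and $y_i'=y_i/h$ otherwise. Since $\|G^{-1}G'\|_2\le2\sqrt h$, we have $M(y')\preceq4hM(y)$. Hence
$$K^*\le4h\nu\,\kappa(y)\le(2+3\lceil\log_2n\rceil)\,\kappa(y).$$
The running time follows from Theorem 2.2 and the standard CG bound. ∎

### C.5 Proof of Theorem 2.4

Here we work with the unscaled matrices. Let $A$ and $A'$ be close, let $K$ and $K'$ be their costs at the same $Y$, and let $\underline\lambda$ be the smaller of their least eigenvalues.

For $x=V^{-T}e_i$ we have $x^TAx=4/D_{ii}$, while (1) gives $x^TM(y)x\ge1/y_i$. Thus $y_i\ge D_{ii}/(4K)\ge\underline\lambda/(4K)$. For every $x$ it follows that
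$$\|Y^{-1/2}(Y/2+V')^Tx\|_2\le\sqrt K\|x\|_A+\sqrt{4K/\underline\lambda}\cdot\gamma\underline\lambda\|x\|_2\le(1+2\gamma)\sqrt K\|x\|_A.$$
Moreover $\|A-A'\|_2\le2\gamma\underline\lambda$, so $A\preceq(1+2\gamma)A'$. Hence $K'\le(1+2\gamma)^3K$, and the same holds with the two matrices exchanged.

A $(1+\gamma)$-optimal $Y$ for one member of a group is therefore $(1+\gamma)(1+2\gamma)^6$-optimal for every member. CG reaches relative error $\varepsilon$ within $\lceil\frac12\sqrt K\ln\frac2\varepsilon\rceil$ iterations, which gives the first term of the bound. Theorem 2.2 and a union bound give the second.

For diagonal shifts, group the instances by $j=\lfloor\log_{1+\gamma}(1+c_t/\lambda_0)\rfloor$. Within group $j$ the shifts differ by at most $\gamma\lambda_0(1+\gamma)^j$, and all eigenvalues are at least $\lambda_0(1+\gamma)^j$. So the members are pairwise close. ∎

## D Multigrid proofs

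### D.1 Proof of Lemma 3.1

Let $E=I-\Pi A/a$, and let $\pi$ be the energy-orthogonal projection onto $\operatorname{range}P$. The iteration matrix $E(I-\pi)E$ is self-adjoint and positive semidefinite in the energy inner product. Therefore
$$\frac1{K_{\rm TG}}=\min_{0\ne v\in\operatorname{range}(I-\pi)}\frac{\|v\|_A^2-\|Ev\|_A^2}{\|v\|_A^2},$$
and the cycle is a preconditioner with condition number at most $K_{\rm TG}$.

The numerator equals $\frac2a\|\Pi Av\|_2^2-\frac1{a^2}\|\Pi Av\|_A^2$. Since $0\preceq A\preceq aI$, it lies between $\frac1a\|\Pi Av\|_2^2$ and twice that.

A vector $v$ lies in $\operatorname{range}(I-\pi)$ exactly when $P^TAv=0$, that is, when $Av=Z^Tf$ for some $f\in\mathbb R^{\mathcal F}$. In that case
$$\|v\|_A^2=f^TZA^{-1}Z^Tf,\qquad\|f\|_2^2\le\|\Pi Av\|_2^2\le\mu(W)\|f\|_2^2,$$
where for full smoothing we used $\|Z\|_2^2=1+\|W\|_2^2=\|P\|_2^2$. Both bounds now follow from $\lambda_{\max}(ZA^{-1}Z^T)=K(W)$. ∎

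### D.2 Proof of Theorem 3.1

Lemma 3.1 gives $aK^*\le2K_{\rm TG}^*$. At stage $\sigma$, use the Jacobi constant $a_\sigma=(a+\sigma)/(1+\sigma)\ge\|A_\sigma\|_2$. Because $A\preceq aI$,
$$\frac{A_\sigma}{a_\sigma}=\frac{A+\sigma I}{a+\sigma}\succeq\frac Aa .$$
The cost $K_\sigma$ on $A_\sigma$ therefore satisfies $a_\sigma K_\sigma(W)\le aK(W)$ for all $W$. By Lemma 3.1, weights within a factor 2 of optimal for $K_\sigma$ give a cycle with convergence time at most $2aK^*\le4K_{\rm TG}^*$.

Lemma B.3 thus applies with $\kappa_0=4K_{\rm TG}^*$, and its output satisfies
$$K_{\rm TG}(\hat W)\le aK(\hat W)\le(1+\gamma)aK^*\le2(1+\gamma)K_{\rm TG}^*.$$
A multiplication by $S$ takes $O(ns^2)$ operations. The local factorizations, sampling and fits take $O(nrs^2)$ per round, since $r\ge s$, and each round contains at least $r$ solves. This gives the stated overhead. ∎
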